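\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\NC}{{\rm NC}}
\newcommand{\Int}{{\rm Int}}
\newcommand{\irr}{{\rm irr}}
\newcommand{\op}{{\rm op}}
\newcommand{\Mat}{{\rm Mat}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\subheading}[1]{\medskip\noindent{\it #1.}\par\smallskip}

\begin{document}

\title{Optimal decompositions of free cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski decomposed the free cumulant $r_n$ into about $3^n$ partial free cumulants $k_w$ indexed by Motzkin paths. We determine how far this number can be lowered for arbitrary, not necessarily tracial, states. If each summand is required to be, like $k_w$, a combination of products of Boolean cumulants over interval partitions of some ordering of the arguments, then not a single summand can be saved. If it is only required to have, like $k_w$, norm at most one, then the minimum is $2^{n-2}$ for $n\geq2$, and it is attained by merging paths with the same level steps. In particular, the largest value of $|r_n|$ on contractions is exactly $2^{n-2}$. The same bound holds for operator-valued cumulants and gives the optimal universal radius $1/(2\|a\|)$ for the operator-valued R-transform. Other partial sums of the $k_w$ are much larger than $r_n$. Their maximal exponential growth rate is $1+\sqrt2$ in operator-valued spaces, and it lies strictly between $2.36$ and $1+\sqrt2$ in scalar-valued ones.
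\end{abstract}
\maketitle

\section{Introduction}

The free cumulants $r_n$ are attached to the lattices $\NC(n)$ of noncrossing partitions \cite{NS,Sp}, and the Boolean cumulants $\beta_n$ to the much smaller lattices $\Int(n)$ of interval partitions. By results of Lehner \cite{Leh} and of Belinschi and Nica \cite{BN},
\begin{equation}\label{eq:BN}
r_n(a_1,\ldots,a_n)=\sum_{\pi\in\NC_\irr(n)}(-1)^{|\pi|-1}\beta_\pi[a_1,\ldots,a_n],
\end{equation}
where $\NC_\irr(n)$ consists of the partitions in which $1$ and $n$ share a block. The number of terms is the Catalan number ${\rm Cat}_{n-1}$, of order $4^nn^{-3/2}$.

Building on his decomposition of mixed moments \cite{L1}, Lenczewski \cite{L2} obtained the formula
\begin{equation}\label{eq:L}
r_n=\sum_{w\in\M_n}k_w ,
\end{equation}
where $\M_n$ is the set of reduced Motzkin words of length $n$. Its cardinality is of order $3^nn^{-3/2}$. The \emph{scalar-valued Motzkin cumulants} $k_w$ are constructed for a pair of free algebras and vanish on mixed arguments. On arguments from one algebra, $k_w$ collects the terms of \eqref{eq:BN} in which the depths of the points $1,\ldots,n$ spell the word $w$. Any sum of the $k_w$ still vanishes on mixed arguments, so one can ask how far \eqref{eq:L} can be shortened. The answer depends on which property of the summands is to be kept.

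The first property is algebraic. After a suitable reordering of the arguments, only interval partitions occur in $k_w$. We call functionals of this kind \emph{interval forms} and show in Theorem \ref{thm:interval} that
\[
\min\{m:\ r_n\text{ is a sum of $m$ interval forms}\}=|\M_n|,
\]
where the identity is required for all states. In this sense \eqref{eq:L} is optimal for every $n$.

The second property is analytic. Although $k_w$ may contain exponentially many terms, it turns out to be bounded by one on contractions. Here \eqref{eq:L} can be improved exponentially. If $\kappa_D$ is the sum of the $k_w$ over the paths whose up and down steps occupy a given set $D$, then $\kappa_D$ is still bounded by one. For $n\geq2$ there are $2^{n-2}$ such sums. No further improvement is possible, since
\begin{equation}\label{eq:norm}
\max|r_n(a_1,\ldots,a_n)|=2^{n-2},
\end{equation}
where the maximum is taken over contractions in all $C^*$-probability spaces (Theorem \ref{thm:norm}). Our extremal state is not a trace.

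The usual estimate of the left-hand side of \eqref{eq:norm} is $16^n$, obtained by M\"obius inversion \cite[Lecture 13]{NS}. The best general multilinear estimate that we know of is ${\rm Cat}_{n-1}$, which follows from \eqref{eq:BN}. It gives convergence of the operator-valued R-transform \cite{V} of $a$ in the ball of radius $1/(4\|a\|)$. Our bound holds in operator-valued spaces and raises this radius to its optimal value $1/(2\|a\|)$. For a single scalar-valued variable this radius already follows from Lagrange inversion, and we do not claim that case as new.

The bound \eqref{eq:norm} rests on cancellation between different Motzkin paths, and our last results measure it. In operator-valued spaces,
\[
\max_{W\subseteq\M_n}\ \sup\Big\|\sum_{w\in W}k_w(a_1,\ldots,a_n)\Big\|=(1+\sqrt2)^{\,n+O(\log n)},
\]
with the supremum again over contractions (Theorem \ref{thm:op}). In scalar-valued spaces the growth rate is strictly smaller, but exceeds $2.36$ (Theorem \ref{thm:scalar}). We do not determine its exact value. Exponential cancellation occurs already for a two-point law, both in \eqref{eq:L} and in Lenczewski's decomposition of the free convolution.

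Several of our tools are known. The coding of noncrossing partitions by Motzkin paths with two kinds of level steps goes back to Simion and Ullman \cite{SU}. The lower bound for interval forms is a fooling set argument in the sense of communication complexity \cite{KN}. Our Hilbert space is a variant of the full Fock space models of free probability \cite{GSS} and is close to the description of orthogonal replicas in \cite[Remark 6.3]{L2}. For a more recent use of Motzkin decompositions, in infinitesimal free probability, see \cite{L3}.

Section 2 contains the definitions, and Section 3 treats interval forms. In Section 4 we assign an operator to each step of a Motzkin path, which leads to the decomposition into contractions in Section 5. Partial sums are studied in Sections 6 and 7, and convolutions in Section 8.

\section{Cumulants and Motzkin words}

\subheading{Cumulants}

An \emph{operator-valued space} is a triple $(\mathcal A,\mathcal B,E)$, where $E$ is a conditional expectation from a unital $C^*$-algebra $\mathcal A$ onto a unital $C^*$-subalgebra $\mathcal B$. It is \emph{scalar-valued} if $\mathcal B=\mathbb C$, and then $E$ is a state $\varphi$. Neither faithfulness nor traciality is assumed. Inner products are linear in the second variable. The cumulants are determined by
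\[
E(a_1\cdots a_n)=\sum_{\pi\in\Int(n)}\beta_\pi[a_1,\ldots,a_n]=\sum_{\pi\in\NC(n)}r_\pi[a_1,\ldots,a_n].
\]
Partitioned functionals are nested as in \cite{Sp}. Thus an inner block which is an interval $\{p,\ldots,q\}$ is evaluated first, and its value multiplies $a_{p-1}$ from the right. With this convention, \eqref{eq:BN} and its proof remain valid in operator-valued spaces; see \cite{ABFN}.

The following description of Boolean cumulants is standard; compare \cite[Lemma 7.8]{L2}.

\begin{Lemma}\label{lem:boolean}
Let $\rho$ be a unital representation of $\mathcal A$. Let $P$ be a projection commuting with $\rho(\mathcal B)$ such that $P\rho(a)P=\rho(E(a))P$ for all $a$, and let $Q=1-P$. Then
\[
P\rho(a_1)Q\rho(a_2)Q\cdots Q\rho(a_m)P=\rho(\beta_m(a_1,\ldots,a_m))P.
\]
\end{Lemma}

\begin{proof}
Insert $P+Q$ between consecutive factors of $P\rho(a_1)\cdots\rho(a_m)P$ and expand. The positions of the inserted $P$'s determine an interval partition, and the claim follows by induction on $m$.
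\end{proof}

\subheading{Words and partitions}

Let $\M_n$ be the set of words $w=j_1\cdots j_n$ in positive integers with $j_1=j_n=1$ whose \emph{steps} $\epsilon_i=j_{i+1}-j_i$, $i\in[n-1]$, belong to $\{1,0,-1\}$. We call these up, level and down steps, and denote them by $+,0,-$.

Let $\pi\in\NC(n)$. The least and greatest elements of a block are its \emph{opener} and \emph{closer}. An \emph{arc} is a pair $(i,i')$, where $i<i'$ are consecutive elements of a block. We say that $i\in[n-1]$ is a \emph{cut} if $i$ is a closer and $i+1$ is an opener. The \emph{depth} $j_i$ of a point $i$ is the number of blocks $U$ with $\min U\leq i\leq\max U$. Clearly,
\begin{equation}\label{eq:step}
j_{i+1}-j_i=\mathbf 1\{i+1\text{ is an opener}\}-\mathbf 1\{i\text{ is a closer}\},
\end{equation}
so the depths form a word $w(\pi)\in\M_n$. As in \cite{L2}, let $\mathcal M(w)$ be the set of $\pi$ with $w(\pi)=w$, and let $\mathcal M_\irr(w)=\mathcal M(w)\cap\NC_\irr(n)$. We recall the coding of \cite{SU} in this notation.

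\begin{Lemma}\label{lem:code}
For every set $C$ of level steps of $w\in\M_n$, exactly one partition in $\mathcal M(w)$ has $C$ as its set of cuts, and all of $\mathcal M(w)$ arises in this way. This partition is irreducible if and only if $j_i\geq2$ for all $i\in C$. It is obtained from the partition $\pi_w$ without cuts by deleting the arcs $(i,i+1)$, $i\in C$.
\end{Lemma}

\begin{proof}
By \eqref{eq:step}, cuts are level steps, and $(w,C)$ determines the openers and closers. These determine a noncrossing partition.

For existence, whenever $i$ is an up step or a level step outside $C$, join $i$ to the least $i'>i$ with $j_{i'}=j_i$. All letters strictly between $i$ and $i'$ exceed $j_i$, so these arcs do not cross. A point $i<n$ is a closer exactly when step $i$ is down or belongs to $C$. The point $i+1$ is an opener exactly when step $i$ is up or belongs to $C$. Hence the word is $w$ and the set of cuts is $C$. Finally, the cuts of depth one are the places where two outer blocks meet.
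\end{proof}

\begin{Definition}
For $w\in\M_n$ and $W\subseteq\M_n$, let
\[
k_w=\sum_{\pi\in\mathcal M_\irr(w)}(-1)^{|\pi|-1}\beta_\pi,\qquad k_W=\sum_{w\in W}k_w .
\]
If $f$ is one of these functionals, $\|f\|$ denotes the supremum of $|f(a_1,\ldots,a_n)|$ over all scalar-valued spaces and all contractions $a_1,\ldots,a_n$. The corresponding supremum over all operator-valued spaces is denoted by $\|f\|_\op$.
\end{Definition}

In a scalar-valued space, $k_w$ is the Motzkin cumulant of \cite[Theorem 10.4 and Remark 10.8]{L2}. In an operator-valued space we simply use the same formula. In both cases $k_{\M_n}=r_n$, by \eqref{eq:BN}.

\section{Interval forms}

In this section all spaces are scalar-valued.

\begin{Definition}
An \emph{interval form} of order $n$ is an expression
\[
f(a_1,\ldots,a_n)=\sum_{\pi\in\Int(n)}c_\pi\,\beta_\pi[a_{\tau(1)},\ldots,a_{\tau(n)}],
\]
where $\tau$ is a permutation of $[n]$ and the $c_\pi$ are complex constants. We say that $\tau$ \emph{contains} a partition if each of its arcs has the form $(\tau(l),\tau(l+1))$.
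\end{Definition}

We obtain the same class if Boolean cumulants are replaced by moments. A product of interval forms in disjoint sets of arguments is again an interval form.

\begin{Lemma}\label{lem:fool}
A permutation contains at most one of the partitions $\pi_w$, $w\in\M_n$.
\end{Lemma}

\begin{proof}
Suppose that $\tau$ contains two different noncrossing partitions $\pi,\pi'$ without cuts. Among the arcs belonging to exactly one of them, choose $(i,i')$ with the least $i$, and assume that it belongs to $\pi$.

Since $i$ has only one successor in $\tau$, no arc of $\pi'$ starts at $i$. Thus $i<n$ is a closer of $\pi'$. As $\pi'$ has no cuts, $i+1$ is not an opener of $\pi'$, so $\pi'$ has an arc $(h,i+1)$ with $h<i$. By minimality, this arc also belongs to $\pi$. Two arcs of $\pi$ cannot end at the same point, whence $h<i<i+1<i'$. The arcs $(h,i+1)$ and $(i,i')$ of $\pi$ cross, a contradiction.
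\end{proof}

\begin{Theorem}\label{thm:interval}
Let $n\geq1$.
\begin{enumerate}
\item Each $k_w$, $w\in\M_n$, is an interval form.
\item If $f_1,\ldots,f_m$ are interval forms of order $n$ and $m<|\M_n|$, then there are contractions in $\Mat_n(\mathbb C)$, equipped with a vector state, at which $f_1=\cdots=f_m=0$ and $|r_n|=1$.
\end{enumerate}
Hence the least number of interval forms whose sum is $r_n$ in all scalar-valued spaces is $|\M_n|$.
\end{Theorem}

\begin{proof}
List the blocks of $\pi_w$ one after another, each in increasing order. By Lemma \ref{lem:code}, every element of $\mathcal M(w)$ is an interval partition of this list, which gives (1).

To prove (2), use Lemma \ref{lem:fool} to choose $\pi=\pi_w$ which is contained in none of the permutations defining $f_1,\ldots,f_m$. Let $p(i)$ be the predecessor of $i$ in its block, with $p(i)=0$ for openers. Let $q(i)=0$ for closers and $q(i)=i$ otherwise. On $\mathbb C^n$ with orthonormal basis $e_0,\ldots,e_{n-1}$, take the matrix units $a_i=e_{p(i),q(i)}$ and the state given by $e_0$.

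By Lemma \ref{lem:boolean}, $\beta_l(a_{i_1},\ldots,a_{i_l})$ equals one if
\[
p(i_1)=0,\qquad q(i_s)=p(i_{s+1})\neq0\quad(1\leq s<l),\qquad q(i_l)=0,
\]
and vanishes otherwise. These conditions say that $(i_1,\ldots,i_l)$ is a block of $\pi$ written in increasing order. A nonzero term of an interval form would therefore force its permutation to contain $\pi$. Thus $f_1,\ldots,f_m$ vanish, whereas $r_n=k_w=(-1)^{|\pi|-1}$.
\end{proof}

\begin{Remark}\label{rem:one}
The matrices used above can be defined for every $w$, and show that $\|k_w\|\geq1$. Lemmas \ref{lem:code} and \ref{lem:fool} also measure the gap between $\Int(n)$ and $\NC(n)$ which motivated \cite{L2}. If blocks are regarded as increasing lists, exactly $|\M_n|$ relabeled copies of $\Int(n)$ are needed to cover $\NC(n)$.
\end{Remark}

\section{Step operators}

Fix an operator-valued space and represent $\mathcal B$ faithfully and unitally on a Hilbert space $L_0$. Suppose that a unital representation of $\mathcal B$ on $L_{j-1}$ is given. Its composition with $E$ has a Stinespring dilation $\rho_j$ on a space
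\[
H_j=L_{j-1}\oplus L_j.
\]
The compression of $\rho_j$ to $L_{j-1}$ is multiplicative on $\mathcal B$, so both summands reduce $\rho_j(\mathcal B)$. This gives a representation of $\mathcal B$ on $L_j$, and the construction continues.

Let $\rho=\bigoplus_{j\geq1}\rho_j$ act on $\mathcal H=\bigoplus_{j\geq1}H_j$. We call $L_{j-1}$ the lower part and $L_j$ the upper part of $H_j$. Let $P$ be the projection onto the sum of the lower parts, let $Q=1-P$, and let $J:L_0\to H_1\subseteq\mathcal H$ be the inclusion. Lemma \ref{lem:boolean} applies to $\rho$ and $P$.

Each $L_j$ with $j\geq1$ occurs twice in $\mathcal H$. Let $V$ map the upper part of each $H_j$ identically onto the lower part of $H_{j+1}$, and let it vanish on the lower parts. Then $V$ commutes with $\rho(\mathcal B)$, and
\begin{equation}\label{eq:V}
V^2=0,\qquad V^*V=Q,\qquad VV^*=P-JJ^*.
\end{equation}

\begin{Lemma}\label{lem:partition}
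Let $\pi\in\NC_\irr(n)$. Put $X_i=V$ if $i$ is a closer and $X_i=Q$ otherwise. Put $Y_i=V^*$ if $i$ is an opener and $Y_i=Q$ otherwise. Then
\[
\beta_\pi[a_1,\ldots,a_n]=J^*\rho(a_1)X_1Y_2\,\rho(a_2)\cdots X_{n-1}Y_n\,\rho(a_n)J.
\]
\end{Lemma}

\begin{proof}
For one block this is Lemma \ref{lem:boolean}. Otherwise $\pi$ has a block $\{p,\ldots,q\}$ with $1<p\leq q<n$. Put $b=\beta_{q-p+1}(a_p,\ldots,a_q)$. Since $V=PV$, Lemma \ref{lem:boolean} gives
\[
V^*\rho(a_p)Q\cdots Q\rho(a_q)V=V^*\rho(b)V=\rho(b)Q.
\]
Moreover, $X_{p-1}Q=X_{p-1}$. The factors between $\rho(a_{p-1})$ and $\rho(a_{q+1})$ therefore reduce to $\rho(b)X_{p-1}Y_{q+1}$. We obtain the product attached to the partition with this block removed and with $a_{p-1}$ replaced by $a_{p-1}b$. The claim follows by induction.
\end{proof}

\begin{Definition}
The \emph{step operators} are
\[
S_+=-V^*,\qquad S_-=V,\qquad S_0=V^*V-VV^*.
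\]
\end{Definition}

\begin{Proposition}\label{prop:model}
If $\epsilon_1,\ldots,\epsilon_{n-1}$ are the steps of $w\in\M_n$, then
\begin{equation}\label{eq:model}
k_w(a_1,\ldots,a_n)=J^*\rho(a_1)S_{\epsilon_1}\rho(a_2)\cdots S_{\epsilon_{n-1}}\rho(a_n)J.
\end{equation}
For all other sequences in $\{+,0,-\}^{n-1}$, the right-hand side vanishes.
\end{Proposition}

\begin{proof}
The operator $S_\epsilon$ maps $H_j$ into $H_{j-\epsilon}$, where $H_0=0$. This proves the last assertion, and shows that $\rho(a_i)$ acts on $H_{j_i}$ in \eqref{eq:model}.

The product $X_iY_{i+1}$ of Lemma \ref{lem:partition} equals $V^*$ at an up step, $V$ at a down step, $VV^*$ at a cut, and $V^*V$ at any other level step. The sign $(-1)^{|\pi|-1}$ contributes a factor $-1$ for each opener other than $1$, that is, for each up step and each cut. Now sum over the sets of cuts, using Lemma \ref{lem:code}. Cuts of depth one may be included in the sum, because $VV^*$ vanishes on $H_1$.
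\end{proof}

\begin{Example}\label{ex:matrix}
Let $\mathcal B=\Mat_N(\mathbb C)$, embedded diagonally in $\mathcal A=\Mat_2(\mathcal B)$. Index the blocks by $0,1$ and let $E(a)=a_{00}$. We can take $L_j=\mathbb C^N$ for all $j$, with each $\rho_j$ the identity representation on $\mathbb C^{2N}$.

For $n\geq3$, let $\M_n^\circ$ consist of the words in $\M_n$ with $j_2,\ldots,j_{n-1}\geq2$. For such a word, $k_w$ is the $(0,0)$ block of $a_1s_{\epsilon_1}a_2\cdots s_{\epsilon_{n-1}}a_n$, where
\[
s_+=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad
s_-=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
s_0=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
\]
\end{Example}

\section{Decomposition into contractions}

The operators $S_+$ and $S_-$ have orthogonal initial spaces and orthogonal ranges. We can therefore stop distinguishing up steps from down steps without increasing the norm.

\begin{Definition}
Let $n\geq2$ and let $D\subseteq[n-1]$ have even cardinality. We denote by $\kappa_D$ the sum of the $k_w$ over all $w\in\M_n$ with $\{i:\epsilon_i\neq0\}=D$.
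\end{Definition}

For $a\in\mathcal A$, write $\sigma(a)=\|E(a^*a)-E(a)^*E(a)\|^{1/2}$. Note that $\sigma(a)\leq\|a\|$.

\begin{Theorem}\label{thm:norm}
For $n\geq2$, the free cumulant $r_n$ is the sum of the $2^{n-2}$ functionals $\kappa_D$, and the following hold.
\begin{enumerate}
\item In every operator-valued space,
\[
\|\kappa_D(a_1,\ldots,a_n)\|\leq\sigma(a_1^*)\,\|a_2\|\cdots\|a_{n-1}\|\,\sigma(a_n),
\]
and the same estimate holds for each $k_w$.
\item We have $\|k_w\|=\|\kappa_D\|=1$ and $\|r_n\|=\|r_n\|_\op=2^{n-2}$.
\item On $\Mat_2(\mathbb C)$ with a vector state, $r_n$ is not a sum of fewer than $2^{n-2}$ multilinear functionals of norm at most one.
\end{enumerate}
\end{Theorem}

\begin{proof}
A Motzkin word has as many up steps as down steps, so $r_n=\sum_D\kappa_D$. Put $T_i=V-V^*$ for $i\in D$ and $T_i=S_0$ for $i\notin D$. Both assertions of Proposition \ref{prop:model} together give
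\[
\kappa_D(a_1,\ldots,a_n)=J^*\rho(a_1)T_1\rho(a_2)\cdots T_{n-1}\rho(a_n)J.
\]
By \eqref{eq:V}, in both cases
\[
T_i^*T_i=T_iT_i^*=V^*V+VV^*=1-JJ^*.
\]
Thus $T_i$ is a contraction which is unchanged by multiplication by $1-JJ^*$ on either side. The same is true of $S_+$ and $S_-$. Since $\|(1-JJ^*)\rho(a)J\|=\sigma(a)$, we obtain (1) and the upper bounds in (2).

Now take $\Mat_2(\mathbb C)$ with $\varphi(a)=a_{00}$, and let
\begin{equation}\label{eq:extremal}
a_1=a_n=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
a_2=\cdots=a_{n-1}=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
\end{equation}
By Lemma \ref{lem:boolean}, the Boolean cumulant of a block containing $1$ and $n$ is $1$. That of an inner singleton is $-1$, and that of any other inner block is $0$. Hence $(-1)^{|\pi|-1}\beta_\pi$ equals $1$ if all inner blocks of $\pi\in\NC_\irr(n)$ are singletons, and vanishes otherwise.

It follows that $k_w=1$ if $w$ uses only the letters $1$ and $2$, and $k_w=0$ otherwise. There is exactly one such word for each $D$. Therefore all $\kappa_D$ equal $1$, and $r_n=2^{n-2}$. Together with Remark \ref{rem:one}, this proves (2), and (3) follows from the triangle inequality.
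\end{proof}

\begin{Example}
For $n\leq4$ the new decomposition agrees with \eqref{eq:L}. For $n=5$, the only change is that $k_{12121}$ and $k_{12321}$ are merged. In a scalar-valued space their sum is
\[
\beta_3(a_1,a_3,a_5)\beta_1(a_2)\beta_1(a_4)+\beta_2(a_1,a_5)\beta_2(a_2,a_4)\beta_1(a_3).
\]
Each of the two products has norm one, and so does their sum. For $n=10$, the numbers of summands in \eqref{eq:BN}, \eqref{eq:L} and Theorem \ref{thm:norm} are $4862$, $835$ and $256$.
\end{Example}

\begin{Corollary}
Let $a\in\mathcal A$ and $b\in\mathcal B$ satisfy $\|a\|\|b\|<1/2$. Then the series
\[
R_a(b)=\sum_{n\geq1}r_n(ab,\ldots,ab,a)
\]
converges absolutely, and
\[
\|R_a(b)-E(a)\|\leq\frac{\sigma(a^*)\sigma(a)\|b\|}{1-2\|a\|\|b\|}.
\]
The constant $1/2$ cannot be increased.
\end{Corollary}

\begin{proof}
Since $\rho(b^*)$ commutes with $JJ^*$, we have $\sigma(b^*a^*)\leq\|b\|\sigma(a^*)$. For $n\geq2$, Theorem \ref{thm:norm} therefore bounds the $n$th term by $\sigma(a^*)\sigma(a)\|b\|(2\|a\|\|b\|)^{n-2}$. The symmetric law on $\{-1,1\}$ has $R(z)=(\sqrt{1+4z^2}-1)/(2z)$, whose radius of convergence is $1/2$.
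\end{proof}

\begin{Remark}
The constant in the estimate $|r_n(a,\ldots,a)|\leq2^{n-2}\sigma(a)^2$ for self-adjoint contractions is also optimal. Indeed, if $q$ is a projection with $\varphi(q)=t$ and $a=2q-1$, then $r_n=2^n(t+O(t^2))$ as $t\to0$, whereas $\sigma(a)^2=4t(1-t)$. On the other hand, we do not determine the maximum in \eqref{eq:norm} over tracial spaces. For even $n$, the symmetric law on $\{-1,1\}$ shows that it is at least ${\rm Cat}_{n/2-1}$, so the base $2$ remains optimal there.
\end{Remark}

\section{Partial sums of Motzkin cumulants}

We turn to arbitrary sums $k_W$. The triangle inequality bounds their norms by $|\M_n|$, which grows like $3^n$. In operator-valued spaces the correct base is
\[
\lambda=1+\sqrt2 .
\]

\begin{Proposition}\label{prop:sums}
Let $n\geq2$, let $a_1,\ldots,a_n$ be contractions, and let $z\in L_0$ be a unit vector. Then
\[
\sum_{w\in\M_n}\|k_w(a_1,\ldots,a_n)z\|^2\leq2^{n-2},\qquad
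\sum_{w\in\M_n}\|k_w(a_1,\ldots,a_n)z\|\leq\lambda^{n-2}.
\]
The first bound is attained by \eqref{eq:extremal}.
\end{Proposition}

\begin{proof}
For $x\in\mathcal H$ we have
\begin{equation}\label{eq:three}
\|S_0x\|\leq\|x\|,\qquad\|S_+x\|\leq\|Px\|,\qquad\|S_-x\|=\|Qx\|.
\end{equation}
Hence $\sum_\epsilon\|S_\epsilon x\|^2\leq2\|x\|^2$ and $\sum_\epsilon\|S_\epsilon x\|\leq\lambda\|x\|$. The first step of a word in $\M_n$ is determined by the remaining ones. We may thus discard the contraction $J^*\rho(a_1)S_{\epsilon_1}$ in \eqref{eq:model} and apply these inequalities successively to $\epsilon_2,\ldots,\epsilon_{n-1}$. The values of $k_w$ at \eqref{eq:extremal} were computed above.
\end{proof}

The second bound can be approached only if $\|Px\|$ and $\|Qx\|$ stay nearly equal along most paths. Random unitaries achieve this.

\begin{Theorem}\label{thm:op}
There is an absolute constant $c>0$ such that, for all $n\geq3$,
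\[
c\,n^{-2}\lambda^n\leq\max_{W\subseteq\M_n}\|k_W\|_\op\leq\lambda^{n-2}.
\]
For the lower bound it suffices to take $\mathcal B=\Mat_n(\mathbb C)$.
\end{Theorem}

\begin{proof}
The upper bound follows from Proposition \ref{prop:sums}. For the lower bound, take $N=n$ in Example \ref{ex:matrix}, and let $a_1,\ldots,a_n$ be independent Haar unitaries of size $2n$. We write $\mathbb E$ for the average over them.

Let $v$ be uniformly distributed on the unit sphere of $\mathbb C^{2n}$, and put
\[
\gamma=\mathbb E\|Pv\|=\mathbb E\|Qv\|,\qquad\theta=\mathbb E|v_1|.
\]
The variables $\|Pv\|^2$ and $|v_1|^2$ have beta distributions with parameters $(n,n)$ and $(1,2n-1)$. Their means are $1/2$ and $1/(2n)$, and their second moments are $(n+1)/(4n+2)$ and $1/(n(2n+1))$. H\"older's inequality in the form $(\mathbb EY)^2\geq(\mathbb EY^2)^3/\mathbb EY^4$, for $Y\geq0$, gives
\[
\gamma^2\geq\frac12\Big(1-\frac1{2n+2}\Big),\qquad\theta^2\geq\frac1{4n}.
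\]

Fix a unit vector $z\in\mathbb C^n$ and a word $w\in\M_n^\circ$ with $d$ non-level steps. Apply the product of Example \ref{ex:matrix} to $z\oplus0$, from right to left. Conditionally on the matrices already used, each $a_i$ preserves the length of the current vector and makes its direction uniform. A level step preserves the length. A non-level step multiplies it by a factor with conditional mean $\gamma$. Since $d$ is even and $d\leq n$, Bernoulli's inequality yields
\[
\mathbb E|\langle z,k_wz\rangle|=\theta\gamma^d\geq\frac{3}{8\sqrt n}\,2^{-d/2}.
\]

There are $\binom{n-3}{2l}{\rm Cat}_l$ words in $\M_n^\circ$ with $d=2l+2$. Using ${\rm Cat}_l\geq4^l/(2n^{3/2})$ for $l<n$, we obtain
\[
\mathbb E\sum_{w\in\M_n^\circ}|\langle z,k_wz\rangle|
\geq\frac3{32n^2}\sum_l\binom{n-3}{2l}2^l
=\frac{3}{64n^2}\big(\lambda^{n-3}+(1-\sqrt2)^{n-3}\big).
\]
Fix unitaries for which the sum is at least its mean. By separating the signs of real and imaginary parts, any finite family of complex numbers $\zeta_w$ satisfies
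\begin{equation}\label{eq:subset}
\max_W\Big|\sum_{w\in W}\zeta_w\Big|\geq\frac14\sum_w|\zeta_w|.
\end{equation}
It remains to apply this to $\zeta_w=\langle z,k_wz\rangle$.
\end{proof}

\section{Scalar-valued spaces}

We first give scalar-valued examples of exponential cancellation, and then show that no such example reaches the rate $\lambda$.

\subheading{Examples of size two}

Let $U$ be a $2\times2$ unitary matrix without zero entries. Let $\alpha_k$ be the common modulus of the diagonal entries of $U^k$, and let $\omega_k$ be that of its off-diagonal entries. For $w\in\M_n^\circ$, split $j_2\cdots j_{n-1}$ into maximal constant runs. A run of length $k$ receives the weight $\alpha_k$ if its two neighboring letters in $w$ are equal, and the weight $\omega_k$ otherwise. Let $\wt_U(w)$ be the product of these weights.

\begin{Lemma}\label{lem:series}
If $x>0$ and $\sum_{k\geq1}(\alpha_k+\omega_k)x^k>1$, then
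\[
G:=\sum_{n\geq3}\ \sum_{w\in\M_n^\circ}\wt_U(w)\,x^{n-2}=\infty .
\]
\end{Lemma}

\begin{proof}
Put $A=\sum_{k\geq1}\alpha_kx^k$ and $\Omega=\sum_{k\geq1}\omega_kx^k$. Both are positive. Splitting $j_2\cdots j_{n-1}$ at its runs of the letter $2$, we obtain, in $[0,\infty]$,
\[
G=A+\Omega^2G\sum_{m\geq0}(AG)^m .
\]
Suppose that $G<\infty$. Then $A\leq G$ and $AG<1$, so $A<1$. Moreover, $(G-A)(1-AG)=\Omega^2G$, whence
\[
\Omega^2=1+A^2-A(G+G^{-1})\leq(1-A)^2.
\]
Thus $A+\Omega\leq1$, contrary to the assumption.
\end{proof}

Take $N=1$ in Example \ref{ex:matrix}, and let all arguments equal the unitary $a=Us_0$. A run of length $k$ contributes one entry of $(as_0)^{k-1}a=U^ks_0$. The row of this entry is $0$ after an up step and $1$ after a down step. Its column is $1$ before an up step and $0$ before a down step. Consequently,
\begin{equation}\label{eq:weight}
|k_w(a,\ldots,a)|=|a_{01}a_{10}|\,\wt_U(w),\qquad w\in\M_n^\circ.
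\end{equation}

\begin{Example}\label{ex:hadamard}
Let
\[
a=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Its distribution is the law on $\{-1,1\}$ with mean $1/\sqrt2$. The matrix $U=as_0$ is a rotation by an odd multiple of $\pi/4$. Thus $\alpha_k+\omega_k$ equals $\sqrt2$ for odd $k$ and $1$ for even $k$. The condition of Lemma \ref{lem:series} becomes $2x^2+\sqrt2x>1$, and therefore
\[
\limsup_{n\to\infty}\Big(\sum_{w\in\M_n}|k_w(a,\ldots,a)|\Big)^{1/n}\geq\frac{1+\sqrt5}{\sqrt2}=2.288\ldots
\]
\end{Example}

\begin{Example}\label{ex:cube}
Let
\[
U=\frac12\begin{pmatrix}1+{\rm i}&1+{\rm i}\\-1+{\rm i}&1-{\rm i}\end{pmatrix}.
\]
This unitary has trace and determinant $1$, so $U^3=-1$ and $U^2=-U^*$. Thus $\alpha_k+\omega_k$ equals $1$ if $3$ divides $k$, and $\sqrt2$ otherwise. The condition of Lemma \ref{lem:series} becomes $2x^3+\sqrt2x^2+\sqrt2x>1$. For $a=Us_0$, the above upper limit is at least the positive root of $t^3=\sqrt2t^2+\sqrt2t+2$, which exceeds $2.36$.
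\end{Example}

\subheading{An obstruction}

In a scalar-valued space, $P$ acts on a tensor factor as a projection of rank one. The vectors along different paths then cannot all be split evenly by $P$. The reason is the familiar fact that $\mathbb C^2$ does not have four mutually unbiased bases.

\begin{Lemma}\label{lem:unbiased}
There is $\delta>0$ with the following property. If $\xi,u$ are orthogonal unit vectors and $A_1,A_2,A_3$ are contractions on a Hilbert space, then one of the nine numbers
\[
|\langle\xi,A_k\cdots A_1u\rangle|\quad(1\leq k\leq3),\qquad
|\langle\xi,A_k\cdots A_l\xi\rangle|\quad(1\leq l\leq k\leq3)
\]
differs from $1/\sqrt2$ by at least $\delta$.
\end{Lemma}

\begin{proof}
Compressing the operators to the span of $\xi$, $u$ and the nine vectors $A_k\cdots A_1u$, $A_k\cdots A_l\xi$ does not change these numbers. We may thus work in $\mathbb C^{11}$. By compactness, it suffices to show that they cannot all equal $1/\sqrt2$.

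Suppose that they do. The vector $\eta_k=(A_k\cdots A_1)^*\xi$ has norm at most one, and its inner products with $\xi$ and $u$ have modulus $1/\sqrt2$. Up to a phase, it therefore equals $(\xi+\zeta_ku)/\sqrt2$ with $|\zeta_k|=1$. In particular $\|\eta_k\|=1$, which implies $A_k\cdots A_1\eta_k=\xi$. For $l<k$ we get
\[
\tfrac12|1+\overline{\zeta_k}\zeta_l|=|\langle\eta_k,\eta_l\rangle|=|\langle\xi,A_k\cdots A_{l+1}\xi\rangle|=1/\sqrt2.
\]
Thus $\zeta_1/\zeta_2$, $\zeta_2/\zeta_3$ and their product $\zeta_1/\zeta_3$ all belong to $\{{\rm i},-{\rm i}\}$, which is impossible.
\end{proof}

\begin{Theorem}\label{thm:scalar}
For scalar-valued spaces,
\[
2.36<\limsup_{n\to\infty}\Big(\max_{W\subseteq\M_n}\|k_W\|\Big)^{1/n}<1+\sqrt2 .
\]
\end{Theorem}

\begin{proof}
The lower bound follows from Example \ref{ex:cube} and \eqref{eq:subset}.

For the upper bound, let $(H,\xi)$ be the GNS space of the state, and let $u^\circ$ be the projection of $u\in H$ onto $H^\circ=\xi^\perp$. In Section 4 we can take $L_j=(H^\circ)^{\otimes j}$ and $H_j=H\otimes L_{j-1}$, with $\mathcal A$ acting on the first factor. Put $Zu=u-2\langle\xi,u\rangle\xi$. For $u\otimes y\in H_j$ with $j\geq2$,
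\[
S_-(u\otimes y)=\xi\otimes u^\circ\otimes y,\qquad
S_+(u\otimes y)=-\langle\xi,u\rangle y,\qquad
S_0(u\otimes y)=Zu\otimes y.
\]
On $H_1$ the first formula still holds, while $S_+u=0$ and $S_0u=u^\circ$. All these operators preserve simple tensors.

Given a simple tensor $v\in H_j$ of norm one and contractions $c_1,\ldots,c_5\in\mathcal A$, form a ternary tree with root $v$ and nodes
\[
v_{\epsilon_1\cdots\epsilon_k}=\rho(c_k)S_{\epsilon_k}v_{\epsilon_1\cdots\epsilon_{k-1}},\qquad1\leq k\leq5.
\]
We claim that the sum $\Sigma$ of the norms in the fifth generation is bounded by an absolute constant $\vartheta<\lambda^5$. Applying this claim to successive groups of five steps in \eqref{eq:model} gives $\sum_w|k_w|\leq\lambda^4\vartheta^{\lfloor(n-1)/5\rfloor}$ on contractions, which proves the theorem.

Suppose that the claim fails, and take a sequence of such trees with $\Sigma\to\lambda^5$. For a node $x$ of generation $g(x)\leq4$, with children $x_+,x_0,x_-$, put
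\[
\Delta(x)=\lambda\|x\|-\|x_+\|-\|x_0\|-\|x_-\|\geq0.
\]
Since $\lambda^5-\Sigma=\sum_x\lambda^{4-g(x)}\Delta(x)$, every $\Delta(x)$ tends to zero. By \eqref{eq:three} and $\|Px\|^2+\|Qx\|^2=\|x\|^2$, it follows that $\|x_0\|=\|x\|+o(1)$, and that
\[
\|x_\pm\|,\quad\|S_\pm x\|,\quad\|Px\|,\quad\|Qx\|
\]
are all equal to $\|x\|/\sqrt2+o(1)$. Hence the norm of a node with $d$ nonzero indices tends to $2^{-d/2}$. In particular, if $\epsilon\neq0$ and the node $x'=x_{\epsilon0\cdots0}$ has generation at most four, then
\begin{equation}\label{eq:ratio}
\|Px'\|\,/\,\|S_\epsilon x\|\longrightarrow1/\sqrt2 .
\end{equation}
Here the string of zeros may be empty.

Write $v=u_0\otimes y$. Eventually $v_+$ and $v_-$ are nonzero, so $j\geq2$ and $u=u_0^\circ/\|u_0^\circ\|$ is a unit vector orthogonal to $\xi$. The vector $S_+v_-$ is a multiple of $u\otimes y$. The vectors $S_-v_-$, $S_-v_{--}$ and $S_-v_{---}$ have first factor $\xi$. Put $A_1=c_2$, $A_2=c_3Z$ and $A_3=c_4Z$. Since $Z\xi=-\xi$, the ratios \eqref{eq:ratio} for the nodes
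\[
v_{-+},\ v_{-+0},\ v_{-+00},\qquad v_{--},\ v_{--0},\ v_{--00},\qquad v_{---},\ v_{---0},\qquad v_{----}
\]
are exactly the nine numbers of Lemma \ref{lem:unbiased}. They cannot all tend to $1/\sqrt2$, and this contradiction proves the claim.
\end{proof}

\section{Convolutions}

In \cite[Section 11]{L2}, the $n$th moment of a free additive convolution $\mu_1\boxplus\mu_2$ is written as the sum of its \emph{Motzkin homogeneous parts} $(\mu_1\boxplus_w\mu_2)(X^n)$, $w\in\M_n$. If $\mu_1=\mu_2=\mu$ is the law of $a$, the formula of \cite[Proposition 11.4]{L2} reads
\begin{equation}\label{eq:conv}
(\mu\boxplus_w\mu)(X^n)=\sum_{\pi\in\mathcal M(w)}2^{{\rm out}(\pi)}\beta_\pi[a,\ldots,a],
\end{equation}
where ${\rm out}(\pi)$ is the number of outer blocks. This decomposition can also involve exponential cancellation.

\begin{Proposition}
Let $\mu$ be the law on $\{-1,1\}$ with mean $1/\sqrt2$. Then
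\[
\limsup_{n\to\infty}\Big(\sum_{w\in\M_n}|(\mu\boxplus_w\mu)(X^n)|\Big)^{1/n}\geq\frac{1+\sqrt5}{\sqrt2}>2.
\]
Thus the moment series of $\mu\boxplus\mu$ converges for $|z|<1/2$, but its expansion over Motzkin words does not converge absolutely for $|z|>\sqrt2/(1+\sqrt5)=0.437\ldots$
\end{Proposition}

\begin{proof}
Realize $\mu$ by the matrix $a$ of Example \ref{ex:hadamard}. For $w\in\M_n^\circ$, all partitions in \eqref{eq:conv} are irreducible. By Lemma \ref{lem:partition}, the sum of their Boolean cumulants is given by the product of Example \ref{ex:matrix} with all minus signs removed. In particular, $s_0$ is replaced by the identity. The computation leading to \eqref{eq:weight} now gives
\[
|(\mu\boxplus_w\mu)(X^n)|=2|a_{01}a_{10}|\,\wt_a(w).
\]
Since $a^2=1$, the numbers $\alpha_k+\omega_k$ for $U=a$ again equal $\sqrt2$ for odd $k$ and $1$ for even $k$. Lemma \ref{lem:series} gives the lower bound. Finally, $\mu\boxplus\mu$ is supported in $[-2,2]$, so its moment series converges for $|z|<1/2$.
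\end{proof}

\end{document}
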